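# Exact Rates for Iterated Median Smoothing and Mean Curvature Motion in the Plane

Claude

*Autonomous unpublished manuscript*

We study mean curvature motion as a planar regression estimator, together with repeated moving medians whose window is smaller than the design spacing. The errors are independent, with densities bounded above and below near a zero median. For a grid design and Hölder smoothness $\beta\le1$, we determine the best uniform rate on an interior square up to constants. It is $n^{-3\beta/(8\beta+6)+o(1)}$, and the exponent comes from critical percolation. No stopping rule attains Stone's optimal rate, but jumps along smooth curves leave the order of the integrated squared risk unchanged. For a Poisson design we prove that mean curvature motion also loses a power of $n$. On the grid, medians with rapidly growing windows attain the optimal integrated risk up to logarithms, with or without such jumps.

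*Key words and phrases.* Robust smoothing, median filter, mean curvature motion, uniform convergence rates, percolation.

## 1. Introduction

Let $a=n^{-1/2}$ and $\Omega=[0,1]^2$, and suppose that we observe

$$Y_i=m(x_i)+\varepsilon_i,\qquad x_i\in\Omega,$$

with independent errors of median zero. In the fixed design model the *sites* $x_i$ form the grid $a\mathbb Z^2$, which we triangulate by adding the diagonals of direction $(1,1)$. In the stochastic design model they form a Poisson process of intensity $n$ with its Delaunay triangulation. In both cases there are about $n$ observations.

We put $Y_i=0$ outside $\Omega$ and estimate $m$ on $I=[1/4,3/4]^2$. Let $\varphi_i$ be the piecewise linear function equal to one at $x_i$ and zero at the other sites. Open discs are written $B(z,R)$.

Härdle and Luckhaus (1984) showed that a moving median attains the optimal uniform rate for Lipschitz curves, partly answering a question of Stone (1982). Truong (1989) and Chaudhuri (1991) treated several covariates. In the plane the optimal uniform rate is $(\log n/n)^{\beta/(2\beta+2)}$, and the optimal integrated squared risk is $n^{-\beta/(\beta+1)}$.

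These results concern one pass of the smoother. Medians are often applied repeatedly, following Tukey (1977), in the hope of removing noise while keeping jumps sharp. We ask what repetition does to the rate.

**EXAMPLE 1.** In the fixed design let $C_i=\{\varphi_i=\max_j\varphi_j\}$ be the hexagonal cell of $x_i$, and let $u_0=Y_i$ on $C_i$, with any measurable choice on common boundaries. Fix $0<\rho\le a/10$. Let $u_{k+1}(x)$ be a measurably chosen median of $u_k$ under the uniform distribution on $B(x,\rho)$. Each pass is a planar form of the median smoother with integrated kernel weights studied by Härdle and Luckhaus. Put

$$m_{n,h}=u_k,\qquad h=\rho\sqrt k .$$

**EXAMPLE 2.** In either design let $u$ be the viscosity solution of

$$\partial_tu=|\nabla u|\operatorname{div}(\nabla u/|\nabla u|),\qquad u(\cdot,0)=\sum_iY_i\varphi_i, \tag{1.1}$$

and put

$$m_{n,h}=u(\cdot,t),\qquad h=\sqrt{2t}.$$

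This is *mean curvature motion*, a basic method of image smoothing (Alvarez, Lions and Morel, 1992). It is the limit of iterated moving medians as the window shrinks; see Barles and Georgelin (1995) and Guichard and Morel (1997). Welk and Weickert (2020) give the limits of other M-smoothers.

The closest statistical work is that of Arias-Castro and Donoho (2009). They considered Lipschitz images with jumps along smooth curves. In our notation, they showed that the moving average and the moving median both have worst-case squared risk of order $n^{-1/3}$, while two median passes achieve $n^{-3/7}$. They named mean curvature motion as a method that might outperform linear filtering but seemed hard to analyze. We know of no earlier convergence rate for it in this model.

We obtain matching upper and lower bounds for Examples 1 and 2 in the fixed design. At effective bandwidth $h$ the noise has size

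$$(nh^2)^{-3/8+o(1)},$$

compared with $(nh^2)^{-1/2}$ for a single median. For Lipschitz functions the best uniform rate is therefore $n^{-3/14+o(1)}$ rather than $(\log n/n)^{1/4}$. The best integrated squared risk is $n^{-3/7+o(1)}$, with or without jumps along smooth curves. Thus mean curvature motion does outperform linear filtering in the presence of edges, but it misses the optimal order $n^{-1/2}$. The next example reaches that order up to logarithms.

**EXAMPLE 3.** In the fixed design choose odd integers $q_1,\dots,q_K\ge3$, and put $W_0=1$ and $W_k=q_1\cdots q_k$. Start from $u_0(x_i)=Y_i$ and define, at each site $x$,

$$u_k(x)=\operatorname{med}\{u_{k-1}(x+aW_{k-1}j):\ j\in\mathbb Z^2,\ |j|_\infty\le(q_k-1)/2\}.$$

Let $m_n^*(x)$ be the value of $u_K$ at a site nearest to $x$. This is a moving version of the remedian of Rousseeuw and Bassett (1990).

The connection between planar curvature flow and critical percolation is known heuristically in the physics of coarsening; see Fisher and Huse (1988) and Arenzon et al. (2007). Cluster sizes have been used for denoising by Coupier, Desolneux and Ycart (2005), and for detection by Arias-Castro and Grimmett (2013). The percolation theorems that we need are quoted in the Appendix.

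Our results are confined to two dimensions. We do not treat the repetition of one fixed window containing many sites, and for the stochastic design we prove only a lower bound.

## 2. Results

We use the following assumptions on the independent errors. In the stochastic design they are understood conditionally on the sites.

(A1) There are $c_0,c_1>0$ such that, for all $i$ and $0<s\le c_1$,

$$P(\varepsilon_i\ge s)\le\tfrac12-c_0s,\qquad P(\varepsilon_i\le-s)\le\tfrac12-c_0s.$$

(A2) There is $C_0>0$ such that $P(\varepsilon_i>s)\ge\frac12-C_0s$ for all $i$ and $s>0$.

These correspond to (A3) and (A6) of Härdle and Luckhaus for the median. Both hold if the errors have median zero and densities bounded above and below on a common neighbourhood of zero. No moments, symmetry or common distribution are required. Decreasing $c_0$, we assume $c_0c_1\le1/4$.

Fix $0<\beta\le1$ and $L,R_0>0$. Let $\mathcal H$ be the class of functions with

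$$|m|\le L,\qquad |m(x)-m(y)|\le L|x-y|^\beta .$$

Let $\mathcal J\supset\mathcal H$ consist of the functions $m_11_D+m_21_{D^c}$, where $m_1,m_2\in\mathcal H$ and $D\subset\mathbb R^2$ has the following property. Each point of $\partial D$ lies on the boundaries of two open discs of radius $R_0$, one contained in $D$ and one in $D^c$.

For an estimator $\hat m$, let $\bar m$ be its truncation to $[-L,L]$, and put

$$\mathcal R(\hat m,\mathcal F)=\sup_{m\in\mathcal F}E\int_I(\bar m-m)^2 .$$

Throughout, $n$ is sufficiently large, and $c,C$ denote positive constants depending only on $c_0,c_1,C_0,\beta,L,R_0$. In particular they do not depend on $\rho$. In Example 1, $h$ ranges over the values $\rho\sqrt k$.

The triangulated grid is, as a graph, the triangular lattice. Colour the sites of $\mathbb Z^2$ black or white by fair coin tosses. Let $\pi_4(N)$ be the probability that four paths of alternating colours join the neighbours of the origin to the boundary of $[-N,N]^2$. For real $N\ge1$ put

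$$w(N)=\{N^2\pi_4(\lfloor N\rfloor)\}^{-1}.$$

By Smirnov and Werner (2001),

$$w(N)=N^{-3/4+o(1)}. \tag{2.1}$$

Theorems 1–3 concern the fixed design and hold for both Examples 1 and 2. We begin with a local inequality that requires no smoothness of $m$.

**THEOREM 1.** *Assume* (A1), *let $m$ be bounded, and put $e(\ell)=Cw(\ell/(a\log n))$ with $C$ large enough. With probability at least $1-1/n$, the following holds simultaneously for all $h$, all discs $B=B(z,R)\subset\Omega$, and all $\ell\in[a\log n,h]$ with $e(\ell)\le c_1$:*

$$\inf_Bm-e(\ell)\le m_{n,h}(x)\le\sup_Bm+e(\ell)\quad\text{whenever }\ \sqrt{|x-z|^2+h^2}<R-\ell . \tag{2.2}$$

The disc need not be centred at $x$. Near a jump it can be placed on one side, and this is why edges are preserved.

Let $h_n$ be the smallest number $h=2^ja\log n$, $j=0,1,\dots$, with $h^\beta\ge w(h/(a\log n))$. By (2.1) and (P1) of the Appendix,

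$$r_n:=h_n^\beta\asymp w(h_n/(a\log n)),\qquad r_n=n^{-3\beta/(8\beta+6)+o(1)}.$$

**THEOREM 2.** (a) *Under* (A1), *for every $m\in\mathcal H$ and $h\in[h_n,2h_n]$,*

$$P\{\sup_I|m_{n,h}-m|\le Cr_n\}\ge1-1/n .$$

(b) *There is a fixed $m\in\mathcal H$ such that, for any errors satisfying* (A1) *and* (A2),

$$P\{\inf_{h\ge0}\,\sup_I|m_{n,h}-m|\ge cr_n\}\longrightarrow1 .$$

**REMARK.** The infimum in (b) is inside the probability. The bound therefore applies to every stopping rule, even one that knows $m$. It applies in particular to Gaussian errors.

**THEOREM 3.** *Under* (A1) *and* (A2), *for all $a\le h\le1/20$,*

$$c\{h^{2\beta}+w(h/a)^2\}\le\mathcal R(m_{n,h},\mathcal H)\le\mathcal R(m_{n,h},\mathcal J)\le C\{h^{2\beta}+w(h/a)^2\}.$$

*For either class, the infimum of the risk over these $h$ is $n^{-3\beta/(4\beta+3)+o(1)}$.*

A polynomial loss also occurs without a lattice.

**THEOREM 4.** *Consider Example* 2 *in the stochastic design and assume* (A2). *There is an absolute constant $\kappa\in(0,1)$ such that, for $a\log n\le h\le1/20$,*

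$$\mathcal R(m_{n,h},\mathcal H)\ge c\{h^{2\beta}+(a/h)^{2-\kappa}\}.$$

*Uniformly in these $h$, this exceeds $n^{-\beta/(\beta+1)}$ by a positive power of $n$.*

**THEOREM 5.** *Consider Example* 3, *assume* (A1), *and suppose that $h:=2aW_K\le1/12$. Then*

$$\mathcal R(m_n^*,\mathcal J)\le Ch^{2\beta}+C^K\log n\Big\{W_K^{-2}+a\sum_{k=1}^K\frac{W_k}{W_{k-1}^2}\Big\}. \tag{2.3}$$

*A suitable choice of $K=O(\log\log n)$ passes gives $\mathcal R(m_n^*,\mathcal J)\le n^{-\beta/(\beta+1)}(\log n)^C$. For $\beta=1$, three passes suffice for $O(n^{-7/15}\log n)$.*

## 3. Proofs

A *cluster* of a set of sites is one of its connected components in the triangulation. For a cluster $\Gamma$ put $U_\Gamma=\{\sum_{i\in\Gamma}\varphi_i>0\}$. In the fixed design $U_\Gamma$ lies within distance $2a$ of $\Gamma$.

The proofs rest on the fact that in Examples 1 and 2 distinct clusters of a level set never interact. Lemma 1 of the Appendix gives

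$$\{m_{n,h}\ge\lambda\}\subset\bigcup_\Gamma E_\Gamma,$$

where $\Gamma$ runs through the finitely many clusters of $\{x_i:Y_i\ge\lambda\}$, and:

(E1) The sets $E_\Gamma$ are closed and pairwise disjoint.

(E2) If $U_\Gamma$ lies in a disc of radius $h/4$, then $E_\Gamma$ is empty.

(E3) If $U_\Gamma$ misses $B(z,R)$ and $R>h$, then $E_\Gamma$ misses $B(z,\sqrt{R^2-h^2})$.

The same holds for the sets $\{m_{n,h}\le\lambda\}$ and $\{Y_i\le\lambda\}$.

A single median removes a level as soon as the sites above it are in a minority. Our estimators remove it only once their clusters are smaller than $h$, and this requires a larger departure from probability $1/2$.

We call a path of sites in $\Omega$ an *$s$-path* if $\varepsilon_i\ge s$ all along it, or $\varepsilon_i\le-s$ all along it.

**PROOF OF THEOREM 1.** Consider the numbers $\ell'=2^ja\log n\le1$, $j\ge0$, for which

$$s(\ell'):=C_1\Lambda^2w(\ell'/(a\log n))\le c_1 .$$

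Here $C_1$ is the constant of Lemma 3(a), and $\Lambda$ is a large constant. By that lemma, the probability of an $s(\ell')$-path of diameter at least $\ell'/8$ is at most $Cn\exp(-c\Lambda\log n)\le n^{-2}$. There are $O(\log n)$ values of $\ell'$. Hence the event $\mathcal A_n$ that no such path exists for any of them has probability at least $1-1/n$.

Given $\ell$ as in (2.2), choose $\ell'\le\ell<2\ell'$. By (P1) we have $s(\ell')\le e(\ell)\le c_1$ if the constant in $e$ is large enough. On $\mathcal A_n$, Lemma 2 applied with $\ell'$ and $s(\ell')$ gives (2.2). □

**PROOF OF THEOREM 2.** For (a), take $z=x$, $\ell=h$ and $R=3h$ in (2.2).

For (b), let $x^*=(3/8,1/2)$ and

$$m(x)=L(16^{-\beta}-|x-x^*|^\beta)_+ .$$

This function belongs to $\mathcal H$ and vanishes on $I'=[1/2,3/4]\times[1/4,3/4]$.

*Large bandwidths remove the peak.* Work on $\mathcal A_n$ and put

$$s=s(h_n)\asymp r_n,\qquad \lambda=m(x^*)-s>0,\qquad R_1=(2s/L)^{1/\beta}\le Ch_n .$$

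A site outside $B(x^*,R_1)$ with $Y_i\ge\lambda$ lies in $\Omega$ and has $\varepsilon_i\ge s$. So each cluster of $\{Y_i\ge\lambda\}$ either has diameter less than $h_n/8$, or lies within distance $R_1+h_n/8+2a$ of $x^*$.

By (E2), there is a constant $C_2\ge1$ such that all $E_\Gamma$ are empty for every $h\ge H:=C_2h_n$. For all these $h$ we have $m_{n,h}(x^*)<m(x^*)-s$.

*Small bandwidths leave noise.* Choose a multiple $M$ of $a$ in $[2H,3H]$. Put $N=\lceil\Lambda'H/(a\log n)\rceil$, where $\Lambda'$ is a large constant, so that $aN\le M$ for large $n$. Let $\lambda=c_2w(N)\asymp r_n$, with $c_2$ from Lemma 3(b).

Take a site $z$ with $z+[-3M,3M]^2\subset I'$, and consider the frame

$$z+\big([-M-aN,M+aN]^2\setminus(-M,M)^2\big).$$

It is the union of four rectangles of width $aN$ and length at most $4M$. If each is crossed lengthwise by sites with $\varepsilon_i>\lambda$, the frame contains a circuit of such sites around the inner square. By Lemma 3(b) and Harris's inequality, this has probability at least

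$$\exp\{-CM/(aN)\}\ge\exp(-C\log n/\Lambda')\ge n^{-1/5}$$

when $\Lambda'$ is large enough.

Since $H\le n^{-3/14+o(1)}$, at least $n^{2/5}$ disjoint squares $z+[-3M,3M]^2$ fit into $I'$. By independence, with probability tending to one some frame contains such a circuit.

Fix this frame and any $h\le H$, and put $z'=z+(3M,0)$. A cluster $\Gamma$ of $\{Y_i\le\lambda\}$ lies either outside or inside the circuit. In the first case it misses $B(z,M)$, and in the second it misses $B(z',M)$. Since $M-2a>h$, (E3) shows that no $E_\Gamma$ contains both $z$ and $z'$.

By (E1) and connectedness, the sets $E_\Gamma$ cannot cover the segment $[z,z']$. At some point of this segment, therefore, $m_{n,h}>\lambda$ while $m=0$. This holds simultaneously for all $h\le H$, which completes the proof. □

**PROOF OF THEOREM 3.** Suppose first that $h<1000a$. Then $w(h/a)\asymp1$, and the upper bound is trivial. For the lower bound take $m=0$, $x\in I$ and $\lambda=\min\{L,1/(4C_0)\}$. With probability at least $c$, all sites in $B(x,2000a)$ have $Y_i>\lambda$, and then $m_{n,h}(x)>\lambda$ by (E3). From now on let $h\ge1000a$.

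*Upper bound away from the jump.* Let $m\in\mathcal J$, $x\in I$ and $\delta=\delta(x)=\operatorname{dist}(x,\partial D)$. Suppose that $\delta\ge3h$. Apply Lemma 2 to $B(x,3h)$ with $\ell=h$, and Lemma 3(a) with $N=h/a$. This gives

$$P\{|m_{n,h}(x)-m(x)|>L(3h)^\beta+C_1\Lambda^2w(h/a)\}\le Ce^{-c\Lambda}$$

for $1\le\Lambda\le\Lambda_*:=\{c_1/(C_1w(h/a))\}^{1/2}$. The truncated error is at most $2L$, and $e^{-c\Lambda_*}\le Cw(h/a)^2$. Integrating the tail bound yields

$$E(\bar m(x)-m(x))^2\le C\{h^{2\beta}+w(h/a)^2\}.$$

If $\Lambda_*<1$, this inequality is trivial.

*Upper bound near the jump.* Let $C(h^2+a\log n)\le\delta<3h$ with $C$ large, and put

$$\ell=\delta/3,\qquad R=9h^2/\delta .$$

Then $\delta\le R\le\min(R_0,1/8)$. Let $B(z,R)$ be the disc on the side of $x$ that is tangent to $\partial D$ at a boundary point nearest to $x$. It lies in $\Omega$ and on one side of $\partial D$, and $|x-z|=R-\delta$. Moreover,

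$$(R-\ell)^2-(R-\delta)^2=\tfrac23\delta\,(2R-\tfrac43\delta)\ge\tfrac49\delta R>h^2 .$$

On the event of Theorem 1 we therefore have

$$|\bar m(x)-m(x)|\le C(h^2/\delta)^\beta+Ce(\delta/3). \tag{3.1}$$

When $e(\delta/3)>c_1$, this holds by truncation.

The condition on $D$ makes $\partial D$ a Lipschitz graph in discs of a fixed radius. Thus $\{x\in I:\delta(x)\le t\}$ has area at most $Ct$. We integrate the square of (3.1) over dyadic ranges of $\delta$. The first term contributes

$$C\sum_\delta\delta(h^2/\delta)^{2\beta}\le Ch^{2\beta}\sum_\delta(h^2/\delta)^\beta\le Ch^{2\beta}.$$

The second contributes at most $Ca\log n$, because $w(N)\le CN^{-2/3}$. The innermost strip contributes $C(h^2+a\log n)$, and the exceptional event contributes $C/n$.

Finally, $w(N)\ge cN^{-4/5}$ implies $h^{2\beta}+w(h/a)^2\ge ca^{8/9}$. This dominates $a\log n$ and proves the upper bound.

*Lower bound.* Put $N=\lfloor h/(100a)\rfloor$ and $\eta=aN$. Let $S$ be the union of the vertical strips $[4j\eta,(4j+1)\eta]\times\mathbb R$, $j\in\mathbb Z$, and the corresponding horizontal strips. Take

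$$m=-L\operatorname{dist}(\cdot,S)^\beta\in\mathcal H .$$

Then $m=0$ on $S$, and $m\le-L\eta^\beta$ on a fixed fraction of $I$. Put $\lambda=\min\{L,c_2w(N)\}\ge cw(h/a)$.

Fix $x\in I$. Let $Q\subset\Omega$ be the square of half-side $a\lceil3h/a\rceil$ centred at a site nearest to $x$. The strips whose full width passes through $Q$ cut out a bounded number of rectangles of bounded aspect ratio. Let $\mathcal N$ be the event that each of these is crossed lengthwise by sites with $\varepsilon_i>\lambda$. Lemma 3(b) and Harris's inequality give $P(\mathcal N)\ge c$.

On $\mathcal N$, planarity prevents a path in $\{Y_i\le\lambda\}$ from crossing any of these rectangles the short way. Every interval of length $5\eta$ contains the full width of a strip. Hence a cluster of $\{Y_i\le\lambda\}$ that meets $B(x,2h)$ lies in a disc of radius $5\sqrt2\,\eta<h/4-2a$, and its set $E_\Gamma$ is empty. For every other cluster, $E_\Gamma$ misses $x$ by (E3).

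Thus $m_{n,h}(x)>\lambda$ on $\mathcal N$. Integration over $x$ gives a risk of at least $c(\lambda+L\eta^\beta)^2$, as required. The last assertion of the theorem follows from (2.1). □

**PROOF OF THEOREM 4.** Colour the Voronoi cells of the sites black independently with probability $p$, and write $P_p$ for the joint law of sites and colours. Tassion (2016) proved the following under $P_{1/2}$.

- A rectangle of bounded aspect ratio, with sides at least $a$, has a lengthwise black crossing with probability at least $c$.
- For some absolute $\gamma\in(0,1)$ and all $a\le s\le t$, a black path joins a square of side $s$ to the boundary of the concentric square of side $t$ with probability at most $C(s/t)^\gamma$.

Black crossing events are also positively correlated (Bollobás and Riordan, 2006, Chapter 8).

Take $S$ and $m$ as in the last proof, with $\eta=h/100$. Let $Q$ be the square of half-side $3h$ centred at $x\in I$. Now let $\mathcal N$ require a lengthwise black crossing within the middle third of the width of each rectangle. Then $P_{1/2}(\mathcal N)\ge c$.

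Put $b=Ca\sqrt{\log n}$, so that $b=o(h)$. Let $G$ be the event that each square of the grid of mesh $b$ meeting $[-1,2]^2$ contains between $1$ and $2nb^2$ sites. For $C$ large, Poisson tail bounds give $P(G^c)\le1/n$. On $G$, all Voronoi cells and Delaunay triangles meeting $\Omega$ have diameter $O(b)$.

We compare $P_p$ with $P_{1/2}$ by exploration and relative entropy, as in Dewan and Muirhead (2023). Given the sites, decide each crossing by exploring the black paths in its rectangle that start from one short side. On $G$, a cell at distance about $jb$ from this side is examined only if a black path joins the side to an $O(b)$-neighbourhood of the grid square containing its site. Under $P_{1/2}$ such a path exists with probability at most $Cj^{-\gamma}$.

The total number $V$ of examined cells therefore satisfies

$$E_{1/2}(V1_G)\le Cnb^2\,\frac hb\sum_{1\le j\le Ch/b}j^{-\gamma}\le C(h/a)^2(b/h)^\gamma\le C(h/a)^{2-\gamma/2},$$

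where the last step uses $h\ge a\log n$.

Let $p=\frac12-\tau$ with $\tau\le1/4$. Given the sites, the chain rule bounds the relative entropy of the exploration under $P_{1/2}$ with respect to $P_p$ by $C\tau^2E_{1/2}(V\mid\text{sites})$. The inequalities of Pinsker and Jensen give

$$|P_p(\mathcal N\cap G)-P_{1/2}(\mathcal N\cap G)|\le C\tau(h/a)^{1-\gamma/4}.$$

Taking $\tau=c'(a/h)^{1-\gamma/4}$ with $c'$ small, we obtain $P_p(\mathcal N\cap G)\ge c$.

By (A2), the colouring can be coupled with the errors so that every black site in $\Omega$ has $\varepsilon_i>\lambda:=\min(L,\tau/C_0)$. On $\mathcal N\cap G$ the sites of the crossing cells lie in $S$, so they have $Y_i>\lambda$. Sites are adjacent exactly when their cells share an edge. The crossings therefore confine the clusters of $\{Y_i\le\lambda\}$ as in the last proof, with $O(b)$ in place of $2a$.

It follows that $m_{n,h}(x)>\lambda$ with probability at least $c$. Integration proves the bound with $\kappa=\gamma/2$. Minimizing over $h$ gives at least $cn^{-\beta(2-\kappa)/(2\beta+2-\kappa)}$, which proves the last assertion. □

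**PROOF OF THEOREM 5.** Let $\tilde u_k$ be the result of applying the first $k$ passes to the errors. Put $s_k=C^k\sqrt{\log n}/W_k$ with $C$ large. By Lemma 4 and a union bound, the following holds with probability at least $1-1/n$: we have $|\tilde u_k(x)|\le s_k$ for all $k\ge1$ with $s_k\le c_1$, and all sites $x$ with $B(x,aW_k)\subset\Omega$.

Work on this event, and fix such a $k$ and a disc $B=B(z,R)\subset\Omega$. Medians are monotone and commute with the addition of constants. Hence

$$u_k\le\lambda:=\sup_Bm+s_k$$

at the sites in $B(z,R-aW_k)$.

Suppose that $u_{j-1}\le\lambda$ at the sites in $B(z,R')$, and let $x$ be a site with $|x-z|^2+(aW_j)^2<R'^2$. The window of pass $j$ consists of $x$ and pairs $x\pm v$ with $|v|\le aW_j$. The centre and at least one point of each pair lie in $B(z,R')$. They form a majority, so $u_j(x)\le\lambda$.

We have $\sum_j(aW_j)^2\le h^2$, and every point is within distance $a$ of its nearest site. The lower bound is symmetric. It follows that $m_n^*$ satisfies (2.2) with $e(\ell)=s_k$, where $k\ge1$ is the largest index with $2aW_k\le\ell$, provided that $s_k\le c_1$.

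If $\delta(x)\ge3h$, the truncated error is thus at most $C(h^\beta+s_K)$. If $\max(Ch^2,6aW_1)\le\delta(x)<3h$, it satisfies (3.1), which was derived from (2.2) alone. Integrating as before gives

$$\mathcal R(m_n^*,\mathcal J)\le C\Big\{h^{2\beta}+s_K^2+aW_1+\sum_{k=1}^{K-1}aW_{k+1}s_k^2+\frac1n\Big\},$$

and (2.3) follows.

Now take $W_k=3^{j_k}$. Start with $j_K=\lfloor\log_3n^{\beta/(2\beta+2)}\rfloor$, and put $j_{k-1}=\lceil j_k/2\rceil$ until $j_1=1$ is reached. Then $K=O(\log\log n)$, $W_1=3$, and $W_k\le W_{k-1}^2$ for $k\ge2$. Since $a\le n^{-\beta/(\beta+1)}$, the stated rate follows.

For $\beta=1$ and $K=3$, take $W_1,W_2,W_3$ of orders $n^{1/30},n^{3/30},n^{7/30}$. □

## APPENDIX

We first prove the deterministic statements and then the probability estimates.

**LEMMA 1.** *In Examples* 1 *and* 2, *for every $h$ and $\lambda$, the set $\{m_{n,h}\ge\lambda\}$ is covered by sets $E_\Gamma$ satisfying* (E1)–(E3), *where $\Gamma$ runs through the clusters of $\{Y_i\ge\lambda\}$. The same holds with both inequalities reversed.*

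**PROOF.** By a change of sign it suffices to treat upper level sets. The set $\{Y_i\ge\lambda\}$ is finite or cofinite. It therefore has finitely many clusters, of which at most one is unbounded. The open sets $U_\Gamma$ are disjoint.

*Example 1.* Let $A_\Gamma=\bigcup_{i\in\Gamma}C_i\subset U_\Gamma$. The function $\varphi_i$ has Lipschitz constant $\sqrt2/a$. It is at least $1/3$ on $C_i$ and vanishes on the cells of nonadjacent sites. So the closed sets $A_\Gamma$ are at mutual distance at least $d=a/(3\sqrt2)>2\rho$.

For a closed set $A$, define the closed set

$$TA=\{x:\ A\text{ covers at least half the area of }B(x,\rho)\},$$

and put $E_\Gamma=T^kA_\Gamma$.

If $A$ and $A'$ are at distance at least $d$, so are $TA$ and $TA'$. Otherwise choose $x\in TA$ and $x'\in TA'$ with $|x-x'|<d$. The disjoint closed sets $A-x$ and $A'-x'$ each cover half of $B(0,\rho)$. Being closed, they then cover the whole disc, which contradicts its connectedness. This proves (E1).

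It also shows that at each step a window meets at most one of the sets $T^jA_\Gamma$. If $u_{j+1}(x)\ge\lambda$, then $\{u_j\ge\lambda\}$ covers at least half of $B(x,\rho)$. The covering assertion follows by induction.

Suppose that $A$ misses $B(z,R)$ and $|x-z|^2+\rho^2<R^2$. The closed half-disc

$$\{x+y:\ |y|\le\rho,\ y\cdot(x-z)\le0\}$$

lies in the open disc $B(z,R)$, which therefore covers more than half of the window. Thus $x\notin TA$, and iteration gives (E3).

For (E2) it suffices to prove that

$$T\{x:|x|\le R\}\subset\{x:|x|^2<R^2-\rho^2/16\}. \tag{A.1}$$

Scale so that $\rho=1$. We show that $|x+y|^2\le|x|^2+1/16$ holds for less than half of the points $y\in B(0,1)$. This is clear for $x=0$. Otherwise put $q=1/(2|x|)$. In polar coordinates with $v=|y|^2$, the fraction is

$$\frac12+\frac1\pi\int_0^1\arcsin\Big[q\,\frac{1/16-v}{\sqrt v}\Big]dv,$$

where the argument is truncated to $[-1,1]$. The integral over $[0,1/16]$ is at most $(\pi/32)\min(1,q/2)$. The integral over $[1/4,1]$ is at most $-(3/4)\min(1,3q/8)$, and the remaining part is negative. The total is negative, which proves (A.1).

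*Example 2.* We use the following results of Evans and Spruck (1991). For continuous initial data that are constant outside a bounded set, the equation in (1.1) has a unique continuous viscosity solution that is constant for large $|x|+t$. Ordered data give ordered solutions. If $u$ is a solution, so is $\theta(u)$ for every continuous $\theta$. Being a solution is a local property. Also $\theta(|x-z|^2+2t)$ is a solution for every continuous, eventually constant $\theta$.

Put $g=\sum Y_i\varphi_i$, and choose $\lambda'<\lambda$ so that no $Y_i$ lies in $[\lambda',\lambda)$. The closed set $\{g\ge\lambda'\}$ is covered by the disjoint open sets $U_\Gamma$. Hence the functions

$$g_\Gamma=(g-\lambda')_+1_{U_\Gamma}$$

are continuous, are constant outside a bounded set, and sum to $(g-\lambda')_+$. Let $v_\Gamma\ge0$ be the solution with initial value $g_\Gamma$.

For $\Gamma\ne\Gamma'$ and $\eta>0$ we have

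$$g_\Gamma\le\|g_\Gamma\|_\infty(1-g_{\Gamma'}/\eta)_+ .$$

By comparison, $v_\Gamma\le\|g_\Gamma\|_\infty(1-v_{\Gamma'}/\eta)_+$. Letting $\eta\to0$ gives $v_\Gamma v_{\Gamma'}=0$.

The functions $(v_\Gamma-\eta)_+$ thus have disjoint closed supports in space-time, so their sum is a solution. By uniqueness it equals $(u-\lambda'-\eta)_+$. Letting $\eta\to0$ again, we obtain $(u-\lambda')_+=\sum v_\Gamma$. Hence the sets

$$E_\Gamma=\{x:v_\Gamma(x,h^2/2)\ge\lambda-\lambda'\}$$

cover $\{m_{n,h}\ge\lambda\}$ and satisfy (E1).

Finally, bound $g_\Gamma$ above by $\theta(|\cdot-z|^2)$ and use comparison. In the situation of (E2), with $z$ the centre of the disc, $\theta$ can be chosen to vanish on $[h^2,\infty)$. In that of (E3) it can be chosen to vanish on $[0,R'^2]$, for any $R'<R$. This proves both properties. □

**LEMMA 2.** *In the fixed design, let $B=B(z,R)\subset\Omega$ and $16a\le\ell\le h$. If $B$ contains no $s$-path of diameter at least $\ell/8$, then*

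$$\inf_Bm-s\le m_{n,h}(x)\le\sup_Bm+s\quad\text{whenever }\ \sqrt{|x-z|^2+h^2}<R-\ell .$$

**PROOF.** Put $\lambda=\sup_Bm+s$, and let $\Gamma$ be a cluster of $\{Y_i\ge\lambda\}$. Its sites in $B$ have $\varepsilon_i\ge s$.

Suppose that $\Gamma$ has a site $y\in B(z,R-\ell/2)$. A path in $\Gamma$ from $y$, stopped on first leaving $B(y,\ell/8)$, would be a forbidden $s$-path in $B$. Hence $\Gamma\subset B(y,\ell/8)$ and $U_\Gamma\subset B(y,h/4)$, so $E_\Gamma$ is empty.

For every other cluster $U_\Gamma$ misses $B(z,R-\ell)$, so $x\notin E_\Gamma$ by (E3). Thus $m_{n,h}(x)<\lambda$. The lower bound is symmetric. □

We now state the results on site percolation that we use. Let the sites of the triangulated $\mathbb Z^2$ be black independently with probability $p\in[1/4,1/2)$. Let $\xi(p)$ be the least integer $N\ge1$ for which the probability of a horizontal black crossing of $[0,N]^2$ is at most a fixed small constant. The following estimates are uniform in $p$; see Kesten (1987) and the account in Nolin (2008).

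(P1) For $1\le N\le N'$, we have $c(N/N')^2\le w(N')/w(N)\le C$. This follows from quasi-multiplicativity and the a priori lower bound for four arms.

(P2) Kesten's scaling relation holds: $w(\xi(p))\asymp\frac12-p$.

(P3) For integers $k\ge1$ and $1\le N\le\xi(p)$, a $kN\times N$ rectangle has a lengthwise black crossing with probability at least $e^{-Ck}$. This is the Russo–Seymour–Welsh estimate.

(P4) For every integer $N\ge1$, an $N\times3N$ rectangle has a black crossing the short way with probability at most $Ce^{-cN/\xi(p)}$.

**LEMMA 3.** *Consider the fixed design.*

(a) *Under* (A1) *there is a constant $C_1$ with the following property. Let $N,\Lambda\ge1$, $s=C_1\Lambda^2w(N)\le c_1$ and $0<d\le M$. The probability that a given square of side $aM$ contains an $s$-path of diameter at least $ad$ is at most*

$$C(M/d)^2\exp(-c\Lambda d/N).$$

(b) *Under* (A2) *there is $c_2>0$ with the following property. For integers $N,k\ge1$, a lattice rectangle in $\Omega$ of width $aN$ and length at most $kaN$ is crossed lengthwise by sites with $\varepsilon_i>c_2w(N)$ with probability at least $e^{-Ck}$.*

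**PROOF.** (a) Each of the sets $\{\varepsilon_i\ge s\}$ and $\{\varepsilon_i\le-s\}$ is stochastically dominated by percolation with $p=\frac12-c_0s$. By (P1) and (P2),

$$c_0C_1\Lambda^2w(N)\le Cw(\xi(p))\le C\max\{1,(N/\xi(p))^2\}\,w(N).$$

For $C_1$ large this forces $\xi(p)\le N/\Lambda$. In particular $\Lambda\le N$, so the claim is trivial for $d<3$.

For $d\ge3$, rescale to $\mathbb Z^2$ and put $d'=\lfloor d/3\rfloor$. Cover the given square by $O((M/d)^2)$ lattice squares of side $d'$. A path of diameter at least $d$ joins one of them to the boundary of the concentric square of side $3d'$. It then crosses one of four $d'\times3d'$ rectangles the short way. Now apply (P4).

(b) The sites in question dominate percolation with $p=\frac12-C_0c_2w(N)$. Since $w$ is bounded, $p\ge1/4$ for small $c_2$. If $\xi(p)<N$, then (P1) and (P2) give

$$w(N)\le Cw(\xi(p))\le Cc_2w(N),$$

which is false for small $c_2$. Hence $\xi(p)\ge N$, and (P3) applies. □

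**LEMMA 4.** *Assume* (A1). *Let $\tilde u_k$ be obtained by applying the first $k\ge1$ passes of Example* 3 *to the errors. For a site $x$ with $B(x,aW_k)\subset\Omega$ and $0<s\le c_1$,*

$$P\{|\tilde u_k(x)|\ge s\}\le\exp(-c^kW_k^2s^2).$$

**PROOF.** For $0<p\le1/2$ put $J(p)=-\log\{4p(1-p)\}$, so that $J(p)\ge(1-2p)^2$. For odd $Q=2j+1\ge9$ let $F(p)=P\{\mathrm{Bin}(Q,p)>j\}$. We claim that

$$J(F(p))\ge cQJ(p). \tag{A.2}$$

If $QJ(p)\ge6$, Chernoff's bound $F(p)\le e^{-QJ(p)/2}$ gives

$$J(F(p))\ge QJ(p)/2-\log4\ge QJ(p)/4 .$$

If $QJ(p)<6$, then for $t\in[p,1/2]$,

$$F'(t)=Q\binom{2j}{j}\{t(1-t)\}^j\ge c\sqrt Q .$$

Since $F(1/2)=1/2$, it follows that

$$J(F(p))\ge(1-2F(p))^2\ge cQ(1-2p)^2=cQ(1-e^{-J(p)}).$$

Here $J(p)<2/3$, so $1-e^{-J(p)}\ge J(p)/2$. This proves (A.2).

The $q_l^2$ inputs of a median in pass $l$ depend on disjoint blocks of sites, so they are independent. The median is at least $s$ exactly when a majority of its inputs are. Start from $p_0=\frac12-c_0s$ and apply (A.2) with $Q=q_1^2,\dots,q_k^2$. We obtain $P\{\tilde u_k(x)\ge s\}\le p_k$, where $p_k\le1/2$ and $J(p_k)\ge c^kW_k^2s^2$. Finally $2p_k\le e^{-J(p_k)}$, and the lower tail is treated in the same way. □
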